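# RANDOMIZED BLOCK-ITERATIVE SCHEMES WITH FEW SWEEPS FOR THE SPLIT FEASIBILITY PROBLEM WITH MANY OUTPUT LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a consistent split feasibility problem with $q$ output sets. These are level sets of Lipschitz convex functions, accessible only through values and subgradients. In dimension $d$, cutting-plane methods and Clarkson's method may use about $d$ sweeps through the $q$ constraints. We give a randomized scheme whose expected cost is $\sqrt d$ sweeps, up to logarithms of $d$ and the accuracy, plus polynomially many evaluations whose number does not depend on $q$. At relative accuracy $d^{-3/2}$ and for $q\ge d$, we prove that every deterministic method needs the equivalent of $\Omega(d/\ln d)$ sweeps, even with exact projections. For arbitrary bounded operators on Hilbert spaces and relative accuracy $\varepsilon$, a second, norm-free scheme uses $O(q\varepsilon^{-2/3}+\varepsilon^{-16/3})$ expected evaluations. Its outputs converge strongly to the minimum-norm solution as $\varepsilon\to0$, and its leading term is optimal in the worst case. Neither bounded regularity nor closed range is assumed.

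*Keywords:* split feasibility, multiple output sets, block-iterative scheme, oracle complexity, entropic barrier.

*AMS Mathematics Subject Classification:* 47J25, 90C25, 90C60, 68W20.

## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_q$ be real Hilbert spaces, and let $P_Q$ denote the metric projection onto a closed convex set $Q$. We study the problem of finding

$$p\in\mathcal H_0\quad\text{with}\quad f_j(p):=\psi_j(A_jp)\le0\quad\forall j\in\mathcal M=\{1,\dots,q\},\tag{1}$$

where

- $A_j:\mathcal H_0\to\mathcal H_j$ is linear and $\|A_j\|\le M$;
- $\psi_j:\mathcal H_j\to\mathbb R$ is convex and 1-Lipschitz;
- the solution set $\Gamma$ contains a point of norm at most $R$.

Input constraints correspond to $A_j=I$. We call $x$ an *$\varepsilon$-solution* if $\max_jf_j(x)\le\varepsilon$, where $0<\varepsilon\le MR$.

An *evaluation* returns the value and a subgradient of one $\psi_j$ at one point. For $\psi_j=\operatorname{dist}(\cdot,Q_j)$ this amounts to one projection onto $Q_j$. A *sweep* evaluates all $q$ constraints at one point.

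Anh [2] recently proposed block-iterative schemes for split feasibility with multiple output sets, built from the extrapolated Landweber operators studied in [9], and applied them to level sets. They converge strongly without bounded regularity, closed range or knowledge of $\|A_j\|$. Each iteration visits every constraint, and the number of iterations is not estimated. Since block-iterative schemes are meant for large $q$, a basic question remains: *how many sweeps are needed?*

Put $\kappa=MR/\varepsilon$. The best answers known to us are the following.

- In $\mathbb R^d$, cutting-plane methods use $O(d\ln(2d\kappa))$ sweeps [5]. Clarkson's method [11] uses $O(d)$ sweeps and solves smaller subproblems.
- For sums of functions of $d_j$ variables each, Dong et al. [13] use about $\sum_jd_j$ evaluations. This is again $qd$ when all $d_j=d$.
- In any dimension, randomized methods use $q\kappa^{2/3}+\kappa^2$ evaluations up to powers of $\ln(q\kappa)$. Order $q\kappa^{2/3}$ is necessary in high dimension [8, 3].
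- About $\sqrt d$ iterations suffice for explicitly given *linear* constraints [16]. That method uses the coefficients of all the constraints, whereas a few evaluations do not reveal a general convex set.

The recent bounds in [7, 19] count calls to a single oracle for the whole objective. For (1), each such call is a sweep.

We prove three results.

1. In dimension $d$, with $L=\ln(4d\kappa)$, an $\varepsilon$-solution can be found with
$$O\big(q\sqrt d\,L\ln(2dL)\big)+(2dL)^{O(1)}$$
expected evaluations (Theorem 3.1). For compact $A_j$, $d$ may be taken to be an approximation dimension. To our knowledge, this is the first bound with $o(d)$ sweeps at every polynomial accuracy for black-box convex constraints.
2. For arbitrary bounded $A_j$, a norm-free scheme uses $O(q\kappa^{2/3}+\kappa^{16/3})$ expected evaluations, and its outputs converge strongly (Theorem 3.2). For large $q$, this removes all logarithms from the bound of [8, 3].
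3. In $\mathbb R^d$, with $\kappa=d^{3/2}$ and $q\ge d$, deterministic methods need $\Omega(qd/\ln d)$ evaluations. Randomized methods need $\Omega(q(d/\ln d)^{1/3})$ (Section 4).

Thus randomization gives at least a nearly quadratic saving in sweeps once $q$ exceeds a fixed power of $d$. We do not close the gap between $d^{1/3}$ and $d^{1/2}$.

The first result rests on the following idea. Intersect a random block of constraints, and follow a central path for the entropic barrier of this intersection alone. The barrier attaches a probability measure to each point of the path. A convex constraint that accepts a few samples from this measure very probably contains an ellipsoid around the point, and this ellipsoid contains the next point of the path. The constraints that reject a sample are so few that they can be treated separately.

Random blocks and working sets are due to Clarkson [11]. The barrier was analysed by Bubeck and Eldan [6], and its relation to sampling by Abernethy and Hazan [1]. Path following with a nonsmooth term appears in [21]. Our contribution is to use the samples to certify the constraints that the barrier omits.

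Section 2 collects the tools, and Section 3 describes and analyses the two schemes. Section 4 applies them to sets given by metric projections and proves the lower bounds.

## 2 Preliminaries and useful lemmas

The letters $c,C$ denote positive absolute constants. For a positive definite matrix $\Sigma$, put $\|v\|_\Sigma=\langle\Sigma v,v\rangle^{1/2}$. Throughout, $\delta=1/100$.

Let $B\subset\mathbb R^n$ be a convex body. For $\theta\in\mathbb R^n$, let $\mu_\theta$ be the probability measure on $B$ with density proportional to $\exp\langle\theta,\cdot\rangle$. Denote its mean by $z_\theta$ and its covariance by $\Sigma_\theta$.

The *entropic barrier* $\Phi$ is the Fenchel conjugate of $\theta\mapsto\ln\int_B\exp\langle\theta,z\rangle\,dz$. The map $\theta\mapsto z_\theta$ is a bijection onto $\operatorname{int}B$ with inverse $\nabla\Phi$, and $\nabla^2\Phi(z_\theta)=\Sigma_\theta^{-1}$. Both conjugate functions are self-concordant, and $\Phi$ is an $n$-self-concordant barrier [6, 10]. The standard inequalities for such functions [20, Chapter 4] take the following form.

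**Lemma 2.1** *Let $\theta,\theta'\in\mathbb R^n$, $\rho=\|\theta'-\theta\|_{\Sigma_\theta}$ and $\varrho=\|z_{\theta'}-z_\theta\|_{\Sigma_\theta^{-1}}$.*

(a) *$\|\theta\|_{\Sigma_\theta}\le\sqrt n$, and $\langle\theta,w-z_\theta\rangle\le n$ for all $w\in B$.*

(b) *$\{w:\|w-z_\theta\|_{\Sigma_\theta^{-1}}\le1\}\subset B\subset\{w:\|w-z_0\|_{\Sigma_0^{-1}}\le3n\}$.*

(c) *$\langle\theta'-\theta,z_{\theta'}-z_\theta\rangle\ge\max\{\rho^2/(1+\rho),\ \varrho^2/(1+\varrho)\}$.*

(d) *If $\rho<1$, then $(1-\rho)^2\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1-\rho)^{-2}\Sigma_\theta$ and*
$$\|z_{\theta'}-z_\theta-\Sigma_\theta(\theta'-\theta)\|_{\Sigma_\theta^{-1}}\le\rho^2/(1-\rho).$$

**Lemma 2.2** *A closed convex set $G$ with $\mu_\theta(G)>7/8$ contains*
$$E_\theta=\{w:\|w-z_\theta\|_{\Sigma_\theta^{-1}}\le1/5\}.$$

**Proof** Otherwise, separation gives $h$ with $\|h\|_{\Sigma_\theta}=1$ and $\langle h,w-z_\theta\rangle<1/5$ on $G$. Under $\mu_\theta$, the variable $\xi=\langle h,w-z_\theta\rangle$ is log-concave with mean 0 and variance 1. By [18, Lemmas 5.4 and 5.5], $\mathbb P(\xi\ge0)\ge\exp(-1)$ and its density is at most 1. Hence $\mathbb P(\xi\ge1/5)\ge\exp(-1)-1/5>1/8$, a contradiction. $\square$

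**Lemma 2.3** *Suppose that $B$ contains a given unit ball and lies in the concentric ball of radius 4. Let $0<\tau<1$.*

(a) *A random point of $B$, with law within total variation $\tau$ of $\mu_\theta$, can be generated with a number of membership tests polynomial in $n$, $\ln(2+\|\theta\|)$ and $1/\tau$.*

(b) *With a number of tests of the same form, one can compute $\hat z,\hat\Sigma$ such that, with probability at least $1-\tau$,*
$$\|\hat z-z_\theta\|_{\Sigma_\theta^{-1}}\le\delta^2,\qquad(1-\delta)\Sigma_\theta\preceq\hat\Sigma\preceq(1+\delta)\Sigma_\theta.\tag{2}$$

(c) *Let $J$ be a known convex function with $|J|\le b$ on $B$. A point $z\in B$ with $J(z)\le\min_BJ+\tau$ can be found with $O(n^2\ln(2+b/\tau))$ calls to a separation oracle for $B$.*

**Proof** Part (a) is annealed hit-and-run sampling [15, 17], and (c) is the ellipsoid method [5, Theorem 2.4].

In isotropic coordinates, the coordinates of a log-concave vector have bounded fourth moments. By Chebyshev's inequality, the empirical mean and covariance of $O(n^2/\tau)$ exact samples therefore satisfy (2) with probability at least $1-\tau/2$. By (a), computable samples can be coupled to the exact ones with total failure probability at most $\tau/2$. This proves (b). $\square$

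Let $C_1,\dots,C_q$ be fixed sets, and let $S$ be a list of $m\ge0$ independent uniform indices from $\mathcal M$. A *probe* at $z$ returns the smallest $j\in S$ with $z\notin C_j$. If there is none, it *accepts* $z$. The next lemma adapts the sampling lemma of Gärtner and Welzl [14].

**Lemma 2.4** *Suppose that a procedure, whose own randomness is independent of $S$, accesses $S$ only through at most $T$ probes. Let $V$ be the set of $j\in\mathcal M$ such that some accepted point lies outside $C_j$. Then $\mathbb E|V|\le qT/(m+1)$.*

**Proof** Fix the randomness of the procedure. Append an independent uniform index $j$ to $S$, obtaining $S^+$. Call a position in $S^+$ *essential* if deleting it changes the answer at some point probed in the run with $S^+$.

Each probe makes at most one position essential. By symmetry, the last position is essential with probability at most $T/(m+1)$.

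If $j\in V$, the runs with $S$ and $S^+$ cannot receive identical answers throughout. Their first disagreement shows that the last position is essential. Hence $\mathbb E|V|/q=\mathbb P(j\in V)\le T/(m+1)$. $\square$

Both schemes also keep a *working set* $W\subset\mathcal M$. A *working call* evaluates all constraints in $W$ at one point.

## 3 Main results

Let $X\subset\mathcal H_0$ be a given subspace of finite dimension $d\ge1$ such that

$$\|A_j(I-P_X)\|\le\frac{\varepsilon}{2R}\qquad\forall j\in\mathcal M.\tag{3}$$

One may take $X=\mathcal H_0$ in finite dimension. Such a subspace also exists whenever all $A_j$ are compact.

On $X$, define the 1-Lipschitz functions $h_j(x)=(f_j(Rx)-\varepsilon/2)/(MR)$. Take $p\in\Gamma$ with $\|p\|\le R$ and put $\bar p=P_Xp/R$. By (3), $h_j(\bar p)\le0$. Consequently $h_j\le2$ on the unit ball.

Put $n=d+1$, write $z=(x,s)\in X\times\mathbb R=\mathbb R^n$, and let $e=(0,1)$. Define

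$$G_0=\{\|x\|\le1,\ 0\le s\le4\},\qquad G_j=\{h_j(x)\le s\},\qquad G_W=G_0\cap\bigcap_{j\in W}G_j,$$

and $G=G_{\mathcal M}$. Every $G_W$ contains $(\bar p,0)$ and $G_0\cap\{s\ge2\}$. It therefore satisfies the assumption of Lemma 2.3, with centre $(0,3)$.

Set $t_0=0$ and $t_k=\frac\delta2(1+\delta/\sqrt n)^{k-1}$ for $k\ge1$. Let $N$ be the first index with $t_N\ge4n\kappa$, so that $N=O(\sqrt d\,L)$. For a sufficiently large absolute constant $C_0$, put

$$T=\lceil(2dL)^{C_0}\rceil,\qquad m=\lfloor q/T\rfloor,\qquad r=\lceil10\ln(8T^2)\rceil.$$

**Scheme A.**

1. Draw the list $S$ of length $m$. Put $B=G_S$, $W=\emptyset$, $\theta^0=0$ and $k=0$. Membership in $B$ is tested by probes with $C_j=G_j$.
2. Generate $r$ independent points of $B$, each with law within total variation $1/40$ of $\mu_{\theta^k}$, and probe them. Make a sweep at each point, and add to $W$ every $j$ for which the point lies outside $G_j$.
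3. Compute $\hat z,\hat\Sigma$ by Lemma 2.3(b), with $\theta=\theta^k$ and $\tau=1/(4N)$.
4. Using Lemma 2.3(c) and working calls, find $z^{k+1}\in G_W$ that minimizes
$$J(z)=\langle t_{k+1}e+\theta^k,z\rangle+\tfrac12\|z-\hat z\|^2_{\hat\Sigma^{-1}}$$
over $G_W$ to accuracy $\delta^4/2$. Put $\theta^{k+1}=\theta^k+\hat\Sigma^{-1}(z^{k+1}-\hat z)$. Increase $k$, and return to step 2 if $k<N$.
5. Write $z^N=(x^N,s^N)$. Return $Rx^N$ if a sweep shows that it is an $\varepsilon$-solution. Otherwise start an independent run.

A run is also abandoned and restarted if $\hat\Sigma$ is singular, or if it would exceed $T$ probes or $T$ working calls.

For the analysis, fix $S$ and let $\Phi$ be the entropic barrier of $B$. Define

$$z(t)=\arg\min_{z\in G}\{t\langle e,z\rangle+\Phi(z)\},\qquad\theta(t)=\nabla\Phi(z(t)).$$

The barrier involves only the sampled constraints, while the minimization involves all of them. The optimality condition is

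$$\langle te+\theta(t),w-z(t)\rangle\ge0\qquad\forall w\in G.\tag{4}$$

**Lemma 3.1** *We have $\theta(0)=0$, $\langle e,z(t)\rangle\le n/t$ for $t>0$, and*
$$\|\theta(t_{k+1})-\theta(t_k)\|_{\Sigma_{\theta(t_k)}}\le\delta/(1-\delta)\qquad\forall k\ge0.$$

**Proof** Each vertical section of $B$ is an interval $[a,4]$ with $a\ge0$. Hence the centroid of $B$ has $s\ge2$ and belongs to $G$. It minimizes $\Phi$, so $\theta(0)=0$. The second assertion follows from (4) with $w=(\bar p,0)$ and Lemma 2.1(a).

Let $\theta=\theta(t_k)$, $\theta'=\theta(t_{k+1})$ and $\Delta=z_{\theta'}-z_\theta$, with $\rho,\varrho$ as in Lemma 2.1. For $k\ge1$, divide the two instances of (4) by $t_k$ and $t_{k+1}$ and add them. This gives

$$\langle\theta'-\theta,\Delta\rangle\le\frac{\delta}{\sqrt n}\langle\theta,\Delta\rangle\le\delta\varrho.$$

For $k=0$, (4) gives $\langle\theta',\Delta\rangle\le t_1\|e\|_{\Sigma_0}\varrho\le\delta\varrho$, because $0\le s\le4$ implies $\|e\|_{\Sigma_0}\le2$.

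In both cases, Lemma 2.1(c) first yields $\varrho\le\delta/(1-\delta)$, and then $\rho^2/(1+\rho)\le\delta^2/(1-\delta)$. The latter is equivalent to $\rho\le\delta/(1-\delta)$. $\square$

Call iteration $k$ *good* if (2) holds and, after step 2,

$$\mu_{\theta^k}(G_j)>7/8\qquad\forall j\notin W.\tag{5}$$

**Lemma 3.2** *Suppose that iteration $k$ is good and*
$$\|\theta^k-\theta(t_k)\|_{\Sigma_{\theta(t_k)}}\le\delta.\tag{6}$$
*Then (6) holds for $k+1$. Moreover,*
$$\|\theta^{k+1}-\theta^k\|_{\Sigma_{\theta^k}}\le4\delta,\qquad z^{k+1}\in G,\qquad\langle e,z^{k+1}\rangle\le2n/t_{k+1}.$$

**Proof** Write $\theta=\theta^k$, $\Sigma=\Sigma_\theta$, $\theta^*=\theta(t_{k+1})$ and $z^*=z(t_{k+1})$. By (6) and Lemmas 3.1 and 2.1(d),

$$\|\theta^*-\theta\|_\Sigma\le3\delta,\qquad\|z^*-z_\theta\|_{\Sigma^{-1}}\le\frac{3\delta}{1-3\delta}.\tag{7}$$

Let $z^+$ be the exact minimizer of $J$ over the full set $G$, and put $\theta^+=\theta+\hat\Sigma^{-1}(z^+-\hat z)$. Then $\langle t_{k+1}e+\theta^+,w-z^+\rangle\ge0$ for all $w\in G$. Together with (4), this gives $\langle\theta^+-\theta^*,z^+-z^*\rangle\le0$. Consider

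$$v:=(z^+-z^*)-\hat\Sigma(\theta^+-\theta^*)=\hat z-z^*+\hat\Sigma(\theta^*-\theta).$$

By (2), (7) and Lemma 2.1(d),

$$\|v\|_{\Sigma^{-1}}\le\delta^2+\frac{9\delta^2}{1-3\delta}+3\delta^2,$$

so $\|v\|_{\hat\Sigma^{-1}}\le14\delta^2$. Expanding the first expression for $v$, we obtain

$$\|z^+-z^*\|^2_{\hat\Sigma^{-1}}+\|\theta^+-\theta^*\|^2_{\hat\Sigma}\le(14\delta^2)^2.\tag{8}$$

By (7) and (8), $\|z^+-z_\theta\|_{\Sigma^{-1}}\le4\delta$. Thus $z^+\in\operatorname{int}E_\theta$. By (5) and Lemma 2.2,

$$G\cap E_\theta=G_W\cap E_\theta.\tag{9}$$

Hence $z^+$ is a local, and therefore the global, minimizer of $J$ over $G_W$.

Strong convexity of $J$ now gives
$$\|z^{k+1}-z^+\|_{\hat\Sigma^{-1}}=\|\theta^{k+1}-\theta^+\|_{\hat\Sigma}\le\delta^2.$$
We combine this with (8) and change norms by (2) and Lemma 2.1(d). For both $\Sigma'=\Sigma$ and $\Sigma'=\Sigma_{\theta^*}$,

$$\|z^{k+1}-z^*\|_{(\Sigma')^{-1}}\le16\delta^2,\qquad\|\theta^{k+1}-\theta^*\|_{\Sigma'}\le16\delta^2.$$

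Since $16\delta^2<\delta$, (6) holds for $k+1$. With (7), we also get the bound on $\theta^{k+1}-\theta^k$ and the inclusion $z^{k+1}\in E_\theta$. Then (9) gives $z^{k+1}\in G$.

Finally, $2z^*-z^{k+1}\in B\subset\{s\ge0\}$ by Lemma 2.1(b). Hence $\langle e,z^{k+1}\rangle\le2\langle e,z^*\rangle\le2n/t_{k+1}$. $\square$

**Theorem 3.1** *Assume (3) and put $L=\ln(4dMR/\varepsilon)$. Scheme A terminates almost surely and returns an $\varepsilon$-solution of (1) of norm at most $R$. Its expected number of evaluations is at most*
$$Cq\sqrt d\,L\ln(2dL)+(2dL)^C.$$

**Proof** We analyse one run.

*The budget suffices.* By Lemma 3.1, (6) holds for $k=0$. Since $B$ contains a unit ball, Lemma 2.1(b) gives $\Sigma_0\succeq(3n)^{-2}I$. As long as the iterations are good, Lemmas 3.2 and 2.1(d) give

$$\Sigma_{\theta^k}\succeq2^{-k}(3n)^{-2}I,\qquad\|\theta^k\|\le3nk\,2^{k/2}.$$

All logarithms occurring in Lemma 2.3 are thus $O(N+L)$. The numbers of probes and working calls are at most $(1+r)(2dL)^{C_1}$, where $C_1$ does not depend on $C_0$. This is at most $T$ when $C_0$ is large. So a run can be abandoned only after (2) or (5) has failed.

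*The cost.* Every index in $W$ is violated by an accepted point. By Lemma 2.4, the final working set satisfies

$$\mathbb E|W|\le qT/(m+1)\le T^2.\tag{10}$$

The probes cost at most $Tm\le q$ evaluations. The sweeps cost at most $(rN+1)q$. The working calls cost at most $T^3$ in expectation.

*The probability of success.* Condition on the history before iteration $k$, all earlier iterations being good. Let $j\notin W$ satisfy $\mu_{\theta^k}(G_j)\le7/8$. Each point of step 2 lies outside $G_j$ with probability at least $1/8-1/40=1/10$. So $j$ is missed with probability at most

$$\beta=(9/10)^r\le1/(8T^2),$$

and otherwise it enters $W$. The expected number of missed indices is therefore at most $\beta/(1-\beta)$ times the expected increase of $|W|$.

Summing over $k$ and using (10), the probability that the first failure is a failure of (5) is at most $2\beta T^2\le1/4$. The probability that it is a failure of (2) is at most $N/(4N)=1/4$.

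Thus all iterations are good with probability at least $1/2$. In that case Lemma 3.2 gives $h_j(x^N)\le2n/t_N\le1/(2\kappa)$ for all $j$, that is, $f_j(Rx^N)\le\varepsilon$.

The runs are independent, so the total expected cost is at most $2[(rN+2)q+T^3]$. $\square$

Our second scheme needs no subspace $X$ and no knowledge of $M$ or $R$. For $g\in\partial\psi_j(A_jz)$, put

$$H_j(z)=\{x:f_j(z)+\langle A_j^*g,x-z\rangle\le0\}\supset\Gamma.$$

When $f_j(z)>0$, the fully extrapolated Landweber step for the subgradient projection of $\psi_j$, as used in [2], maps $z$ to $P_{H_j(z)}z$. We retain these half-spaces, as in outer approximation methods [12]. Bounds on the movement of points in nested sets are also used in [19].

**Scheme B.** For $k=1,2,4,\dots$, perform the following run, with $T=4k^3$, $m=\lfloor qk/T\rfloor$ and $C_j=\{f_j\le\varepsilon/2\}$. Abandon the run if it would exceed $T$ probes.

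1. Draw a new list $S$ of length $m$. Put $K=\mathcal H_0$, $W=\emptyset$ and $i=0$.
2. Put $z=P_K0$. Make a probe and a working call at $z$. If they find $j$ with $z\notin C_j$, replace $K$ by $K\cap H_j(z)$ and repeat this step.
3. Put $z^i=z$. Make a sweep at $z^i$, and add to $W$ all $j$ with $z^i\notin C_j$. If $i<2k$, increase $i$ and return to step 2.
4. Select the $k$ indices $i\in\{1,\dots,2k\}$ with the smallest $\|z^i-z^{i-1}\|$. Let $x_\varepsilon$ be the mean of the corresponding points $z^i$. Stop if a sweep shows that $x_\varepsilon$ is an $\varepsilon$-solution.

**Theorem 3.2** *For arbitrary bounded $A_j$, Scheme B returns an $\varepsilon$-solution of (1). Its expected number of evaluations is at most $C(q\kappa^{2/3}+\kappa^{16/3})$. Whatever the random choices, $x_\varepsilon$ converges strongly to $p_*=P_\Gamma0$ as $\varepsilon\to0$.*

**Proof** Since $\Gamma\subset K$, all points $z$ satisfy $\|z\|\le\|p_*\|\le R$. The sets $K$ decrease during a run. Hence, if $z'$ is computed after $z$,

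$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{11}$$

Suppose that $k^3\ge4\kappa^2$. Each cut moves $z$ by more than $\varepsilon/(2M)$, so (11) allows at most $4\kappa^2\le k^3$ cuts. The run makes at most $k^3+2k+1\le T$ probes and is not abandoned. By (11), every selected index satisfies $\|z^i-z^{i-1}\|\le R/\sqrt k$.

Fix $j$. At most one of the points $z^0,\dots,z^{2k}$ lies outside $C_j$, because $j$ belongs to $W$ afterwards. If this point $z^i$ is selected, then $z^{i-1}\in C_j$ gives $f_j(z^i)\le\varepsilon/2+MR/\sqrt k$. By convexity,

$$f_j(x_\varepsilon)\le\frac\varepsilon2+\frac{MR}{k^{3/2}}\le\varepsilon.$$

So the scheme stops no later than the first run with $k^3\ge4\kappa^2$.

In any run, the probes cost at most $qk$ evaluations and the sweeps at most $(2k+2)q$. Lemma 2.4 gives $\mathbb E|W|\le T^2/k$, so the working calls cost at most $T^3/k=64k^8$ in expectation. Summing over $k=1,2,4,\dots$ proves the bound.

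Finally, $\|x_\varepsilon\|\le\|p_*\|$, and each $f_j$ is weakly lower semicontinuous. Every weak cluster point as $\varepsilon\to0$ therefore lies in $\Gamma$ and equals $p_*$. Weak convergence together with $\|x_\varepsilon\|\le\|p_*\|$ implies strong convergence. $\square$

**Remarks**

1. The bounds on the number of sweeps do not depend on $q$. Scheme A needs only upper estimates for $M$ and $R$, and they enter logarithmically once $X$ is fixed.
2. The additive terms are large and have not been optimized. The theorems improve the known bounds when $q$ is large. They make no claim about practical speed for moderate $q$.

## 4 An application to the MSSFP given by metric projections, and lower bounds

We now take $A_j=A$ and $\psi_j=\operatorname{dist}(\cdot,Q_j)$. This is the multiple-sets split feasibility problem (MSSFP) of finding $x$ with $Ax\in\bigcap_jQ_j$. A method knows $A,R,q,\varepsilon$ and may request $P_{Q_j}y$ for any $j$ and $y$. All other computation is free.

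Assume that

$$\|Ax\|\ge\sigma\|x\|\quad\text{on a subspace of dimension }D,\qquad\sigma>0.\tag{12}$$

Let $Y$ be the image of this subspace and $U$ the unit ball of $Y$. In the proofs we rescale so that $\sigma R=1$. Every point of $U$ then has a preimage of norm at most $R$.

All our sets $Q_j$ lie in $U$. We use two elementary facts.

- If $Q\subset Q'$ and $P_{Q'}y\in Q$, then $P_Qy=P_{Q'}y$.
- If $x$ is an $\varepsilon$-solution, then $\bar y=P_UAx$ is within $\varepsilon$ of every $Q_j$.

The deterministic finite-sum lower bounds of [22] use a dimension that grows with $q$. Here $q$ may be arbitrarily large compared with $D$, so the queries may span the whole space. We keep track only of the directions that have been tested on many constraints.

**Theorem 4.1** *Assume (12), $q\ge D\ge10$ and $\varepsilon\le\sigma RD^{-3/2}$. Every deterministic method needs, in the worst case, at least*
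$$\Big\lfloor\frac q{10}\Big\rfloor\Big\lfloor\frac{D}{10\lceil\log_2(2D^3)\rceil}\Big\rfloor$$
*projections to find an $\varepsilon$-solution.*

**Proof** Put $\lambda=2D^3$, $\tau=D^{-3/2}$, $r=\lceil\log_2\lambda\rceil$ and $k=\lfloor D/(10r)\rfloor$. We may assume that $k\ge1$ and that the method makes exactly $k$ rounds of $\lfloor q/10\rfloor$ queries.

An index is *frozen* once its set has been fixed, and *free* before that. A query to a frozen index is answered truthfully. A query $y$ to a free index $j$ is answered by $P_Uy$, and this answer is appended to a list $X_j$. Initially we choose a unit vector $c_0\in Y$ and freeze only

$$Q_1=\{y\in U:\langle c_0,y\rangle\ge D^{-1/2}\}.$$

*Notation.* For a subspace $Z\subset Y$, let $B_j^Z$ be the compression of $I+\lambda\sum_{y\in X_j}yy^{\mathsf T}$ to $Z^\perp\subset Y$, and let $N_j^Z$ be its inverse. Thus $0\prec N_j^Z\preceq I$. For a unit vector $v\perp Z$, put

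$$a_j^Z(v)=1-\langle N_j^Zv,v\rangle,\qquad a^Z(v)=\frac1q\sum_ja_j^Z(v).$$

Let $u,v\perp Z$ be orthonormal and $Z'=Z+\mathbb Ru$. Then

$$\det B_j^{Z'}=(1-a_j^Z(u))\det B_j^Z,\qquad a_j^{Z'}(v)\le a_j^Z(v)+a_j^Z(u).\tag{13}$$

The identity is Cramer's rule. For the inequality, the Schur complement formula gives
$$\langle N_j^{Z'}v,v\rangle=\min_\alpha\langle N_j^Z(v+\alpha u),v+\alpha u\rangle.$$
This is at least the smallest eigenvalue of $N_j^Z$ compressed to $\operatorname{span}(u,v)$, which is at least $1-a_j^Z(u)-a_j^Z(v)$.

*The adversary.* At the start of round $t$ we have orthonormal vectors $c_0,\dots,c_{t-1}$ and a subspace $Z$ such that

$$c_0,\dots,c_{t-2}\in Z,\qquad c_{t-1}\perp Z,\qquad a^Z(v)\le1/10\ \text{ for all unit }v\perp Z.\tag{14}$$

For $t=1$ we take $Z=\{0\}$. A round changes at most $q/10$ lists, so $a^Z\le1/5$ at its end. We then take three steps.

(i) Start from $Z^+=Z+\mathbb Rc_{t-1}$. While some unit vector $u\perp Z^+$ has $a^{Z^+}(u)>1/10$, adjoin $u$ to $Z^+$.

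(ii) Choose a unit vector $c_t$ orthogonal to $Z^+$ and to all vectors $g$ created in step (iii) of earlier rounds. If $t=k$, also make it orthogonal to $\bar y=P_UAx$, where $x$ is the output.

(iii) Put $Z'=Z+\mathbb R(c_{t-1}+c_t)$ and $v=c_{t-1}-c_t$, so that $v\perp Z'$. Repeat the following $r$ times, stopping if $v=0$. Choose a free $j$ with $a_j^{Z'}(v/\|v\|)\le1/2$, put $g=N_j^{Z'}v$, freeze
$$Q_j=\{y\in U:\langle g,y\rangle\le\tau\},$$
and replace $v$ by $v-g$.

Replacing $Z$ by $Z^+$ then restores (14).

*The steps are possible.* At most $1+kr\le q/5$ indices are ever frozen, and $a^{Z'}\le2/5$ by (13). Hence the free index required in (iii) exists.

Consider the nonnegative potential $q^{-1}\sum_j\ln\det B_j^Z$, which starts at 0. The queries of one round increase it by at most $\frac1{10}\ln(1+\lambda)\le r/10$. By (13), adjoining $c_{t-1}$ does not increase it, and adjoining each $u$ in (i) decreases it by more than $1/10$.

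Therefore $\dim Z^+\le k(1+r)$. Step (ii) imposes at most $3kr+1<D$ linear conditions, so $c_t$ exists.

*The answers are consistent.* In (iii),
$$\|v-g\|^2\le\langle(I-N_j^{Z'})v,v\rangle\le\|v\|^2/2.$$
Thus $\|g\|\le\|v\|\le\sqrt2$, and the final remainder $v$ has norm at most $\tau$. Moreover,

$$\lambda\sum_{y\in X_j}\langle g,y\rangle^2\le\langle B_j^{Z'}g,g\rangle=\langle v,g\rangle\le2.$$

So $X_j\subset Q_j$, and the earlier answers remain correct. At the end we set $Q_j=U$ for all free indices.

A vector $g$ from round $t$ is orthogonal to $c_0,\dots,c_{t-2}$, to $c_{t-1}+c_t$, and to all later $c_i$. Hence $D^{-1/2}\sum_{t=0}^kc_t$ belongs to every $Q_j$, and the problem is consistent.

*The output fails.* Suppose that $x$ is an $\varepsilon$-solution. Then $\langle g,\bar y\rangle\le\tau+\sqrt2\varepsilon\le3\tau$ for every $g$. Each $c_{t-1}-c_t$ is a sum of at most $r$ such vectors and a remainder of norm at most $\tau$. Since $c_k\perp\bar y$,

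$$(D-1)\tau\le\langle c_0,\bar y\rangle=\sum_{t=1}^k\langle c_{t-1}-c_t,\bar y\rangle\le4kr\tau\le0.4D\tau.$$

This is a contradiction. $\square$

The next proof adapts the hidden chain of Carmon et al. [8] to projections, in a dimension independent of $q$.

**Theorem 4.2** *Assume (12) and $q\ge2$. Let the integer $k\ge1$ satisfy*
$$D\ge k+32k^3\ln(2k),\qquad\varepsilon\le\frac{\sigma R}{4k^{3/2}}.$$
*No randomized method using at most $k\lfloor q/2\rfloor/16$ projections finds an $\varepsilon$-solution with probability at least $2/3$ on every problem.*

**Proof** Put $\gamma=1/(2k^{3/2})$ and $q'=\lfloor q/2\rfloor$. Choose a uniformly random orthonormal system $e_1,\dots,e_k$ in $Y$, and define

$$H_1=\{\langle e_1,y\rangle\ge2k\gamma\},\qquad H_l=\{\langle e_{l-1}-e_l,y\rangle\le\gamma\}\quad(2\le l\le k).$$

Fix two disjoint sets of $q'$ indices. Choose $j_1,\dots,j_k$ independently and uniformly, from the first set for odd $l$ and from the second for even $l$. Put $Q_j=U\cap\bigcap_{l:j_l=j}H_l$. All these sets contain $k^{-1/2}\sum_le_l$.

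An $\varepsilon$-solution must satisfy

$$\langle e_k,\bar y\rangle\ge2k\gamma-\varepsilon-(k-1)(\gamma+\sqrt2\varepsilon)\ge\gamma.\tag{15}$$

Fix the randomness of the method and simulate it in stages. In stage $i$, answer as if only $H_1,\dots,H_i$ were present. The stage ends with its first query to $j_i$. After stage $k$, answer truthfully.

We use the bound $\mathbb P(\langle u,y\rangle\ge a)\le\exp(-D'a^2/2)$ for $\|y\|\le1$ and $u$ uniform on the unit sphere of a $D'$-dimensional subspace [4, Lemma 2.2].

*The simulation is usually correct.* It can be wrong only if, in some stage $i$, an index $j_l$ with $l>i$ is queried and the answer lies outside $H_l$. The query and its answer are determined by $j_1,\dots,j_i$ and $e_1,\dots,e_{i-1}$, except that the last answer of the stage may also depend on $e_i$. For that last query, parity forces $l\ge i+2$.

In either case, conditionally on these data, $j_l$ is uniform. Independently, $(e_{l-1}-e_l)/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $D-k$. Summing over the queries and over $l$, the probability of an error is at most

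$$\frac{kq'}{16}\cdot\frac k{q'}\exp\Big(-\frac{(D-k)\gamma^2}4\Big)\le\frac1{64}.$$

*The simulation often fails.* Each stage ends within $q'/2$ queries with probability at most $1/2$. To complete all stages within the budget, at least $7k/8$ of them must end this quickly. By Markov's inequality, this has probability at most $4/7$.

If stage $k$ is not completed, the output is determined without $e_k$. Then (15) has probability at most $\exp(-(D-k)\gamma^2/2)\le1/16$.

The probability of success is therefore at most $1/64+4/7+1/16<2/3$. $\square$

By Markov's inequality, the same order of lower bound applies to the expected cost of a method that is always correct.

**Corollary 4.1** *For the MSSFP given by metric projections, the following hold.*

(a) *Let $A=I$ on $\mathbb R^d$ with $d$ large, $\varepsilon=Rd^{-3/2}$ and $q\ge d^C$. The optimal deterministic number of projections lies between $cqd/\ln d$ and $Cqd\ln d$. The optimal expected number for randomized methods lies between $cq(d/\ln d)^{1/3}$ and $Cq\sqrt d\ln^2d$.*

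(b) *Let $A$ be bounded and not compact, and let $q\ge\kappa^{14/3}$. As $\varepsilon\to0$, the optimal expected number has exact order $q(R/\varepsilon)^{2/3}$, with constants depending only on $A$.*

(c) *Let $A$ be compact with singular values $s_i\asymp i^{-a}$, $a>0$, and let $R=1$. If $\varepsilon$ is small and $q$ exceeds a sufficiently large power of $1/\varepsilon$, Scheme A uses $O(q\varepsilon^{-1/(2a)}\ln^2(1/\varepsilon))$ projections in expectation. Every deterministic method needs $\Omega(q\varepsilon^{-2/(2a+3)}/\ln(1/\varepsilon))$. For $a>3/2$ the separation is polynomial.*

**Proof** Part (a) follows from Theorems 3.1, 4.1 and 4.2 and the centre-of-gravity method [5].

For (b), the spectral theorem gives $\sigma>0$ such that (12) holds for every $D$. Apply Theorems 3.2 and 4.2.

For (c), the span of the first $d\asymp\varepsilon^{-1/a}$ right singular vectors satisfies (3). Theorem 4.1 applies with $\sigma=s_D$ and $D\asymp\varepsilon^{-2/(2a+3)}$. $\square$

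## 5 Conclusion

We have shown that a consistent problem with sufficiently many Lipschitz output level sets in dimension $d$ can be solved to any polynomial accuracy with about $\sqrt d$ randomized sweeps. At relative accuracy $d^{-3/2}$, every deterministic scheme needs about $d$ sweeps in the worst case, whatever its blocks, weights and extrapolation. In Hilbert space, a norm-free scheme attains the optimal order $\kappa^{2/3}$ of sweeps for large $q$, and its outputs converge strongly.

The exact randomized exponent in finite dimension, between $1/3$ and $1/2$, remains open. Our upper bounds use the convexity of the functions $\psi_j$ and do not cover the general strongly quasi-nonexpansive operators of [2].
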